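# Robust Dorfman Testing: The Shape of the Maximum Regret and Exact Group Sizes, with Application to Blood Screening

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Dorfman group size that minimizes the maximum regret when the prevalence rate is only known to lie in an interval. The existing exact method enumerates group sizes and runs a root-finding algorithm for each of them. In the same model (no dilution, regret measured against real-valued group sizes), we solve the problem without enumeration, for every interval, and we allow the sensitivity and specificity to be uncertain as well. The solution comes from a fixed number of explicit scalar equations. For a test of known accuracy and sufficiently low prevalence, it equals the harmonic mean of the two extreme deterministic group sizes, up to a sharp additive term. We also determine the shape of the maximum regret for any closed set of admissible group sizes, under power-law dilution with a known exponent that is at most one minus the largest prevalence rate. At most five candidate sizes remain, and only two if some admissible finite group is at least as efficient as an unbounded group in every scenario. In a West Nile virus case study, two candidates replace about 184,000.

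**Keywords:** Group testing; Dorfman testing; robust optimization; mini-max regret; dilution effect

## 1 Introduction and Motivation

A laboratory that screens many subjects for a rare infection can save most of its tests by pooling specimens. In the scheme of Dorfman [4], each group is tested once, and the members of a positive group are then tested one by one. The best group size depends on the prevalence rate and on the accuracy of the test, and neither is known precisely when the scheme is designed.

For known parameters the problem is well understood. Samuels [10] finds the optimal integer size for a perfect test. Aprahamian, Bish, and Bish [1] treat imperfect tests: their Theorem 1 gives a threshold policy, and expresses the optimal size through the Lambert W function.

Less is known under uncertainty. Malinovsky and Albert [9] consider a perfect test with no information on the prevalence rate, and show that the maximum regret is unimodal with its minimum at size eight. When an upper bound on the prevalence rate is available, they use a grid search. For an imperfect test and a prevalence interval $[a,b]$, Theorems 2 and 3 of [1] yield an exact algorithm, which enumerates group sizes and maximizes the regret of each one by root finding. The number of sizes grows at least as fast as $1/a$ when $a\to0$, and the algorithm gives no formula for the optimum. Most recently, Li, Aprahamian, and Chatterjee [8] add uncertainty in the dilution behavior of the assay, and obtain $\epsilon$-optimal designs by spatial branching.

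Two features make the robust problem hard. The expected number of tests is not quasiconvex in the group size, and the worst prevalence rate can lie in the interior of the interval. We handle both by comparing two group sizes at a time. Exchanging the order of maximization in this way is standard for regret problems [7]. The new step is to show that, up to an explicit size limit, the scenario that most penalizes an oversized group is one in which the cost is still increasing in the group size.

Our contributions are as follows. First, our main result (Theorem 3) solves the robust problem of [1] without enumeration, for every prevalence interval, and with uncertain sensitivity and specificity. In the practically relevant range, the optimal size equalizes the regret of two explicit scenarios, and it stops depending on $b$ once $b$ passes a threshold. Second, at low prevalence we locate this size near a harmonic mean, with a sharp error bound (Theorem 4). When only an upper bound on the prevalence rate is known, we obtain closed forms, including one for the problem that [9] solves numerically (Corollary 3). Third, we show that the maximum regret consists of two quasiconvex pieces and a non-increasing tail (Theorem 2). This holds for integer sizes, for size limits, and for a power-law model of dilution with a known exponent $d\le1-b$. We extend the deterministic threshold policy of [1] to the same model (Theorem 1); modeling dilution is posed as a research direction in [1]. Our results for an *uncertain* dilution exponent are partial (Proposition 1), and we do not claim that they subsume [8].

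Section 2 states the model. Sections 3 and 4 treat the deterministic and robust problems, Section 5 presents the case study, and Section 6 concludes. The proofs are in Appendix A.

## 2 The Notation, Assumptions, and the Decision Problem

Subjects are positive independently with probability $p$. In a group of size $n$, each positive specimen remains detectable with probability $n^{-d}$, independently of the others. A group tests positive with probability $Se$ if it contains a detectable specimen, and with probability $1-Sp$ otherwise. The case $d=0$ is the model of [1]. Independent loss of positive specimens is a standard model of dilution [2], and for $Se=Sp=1$ the power law agrees with the model of Hwang [6] to first order in $p$.

Let $\kappa\equiv Se+Sp-1$. The per subject expected number of tests is $\mathbb E[T(n)]=Se+f(n;p,\kappa)$, where

$$f(n;p,\kappa)\equiv\frac1n-\kappa\,Q(n,p),\qquad Q(n,p)\equiv(1-pn^{-d})^n. \tag{1}$$

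As in [1], we use this expression for all real $n\ge1$, and we allow $n=\infty$, with $Q=f=0$.

We assume that $p\in[a,b]$, with $0<a\le b<1$, and that $(Se,Sp)$ lies in a closed rectangle, so that $\kappa\in[\kappa_1,\kappa_2]$. We require $\kappa_1>0$. Although $\kappa_2\le1$ for any test, the proofs need only $\kappa_2<e$. A pair $(p,\kappa)$ is a *scenario*. Except in Proposition 1, the exponent $d$ is known. It satisfies

$$0\le d\le 1-b,$$

which ensures that larger groups are more likely to test positive. We write

$$\lambda\equiv-\ln(1-p),\qquad \alpha\equiv-\ln(1-a),\qquad \beta\equiv-\ln(1-b).$$

Let $\mathcal N\subseteq\mathcal B$ be nonempty closed subsets of $[1,\infty]$. The tester chooses a size from $\mathcal N$, and is compared with a benchmark that knows the scenario and chooses from $\mathcal B$. Define

$$Regret(n|p,\kappa)\equiv f(n;p,\kappa)-\min_{m\in\mathcal B\cup\{n\}}f(m;p,\kappa),\qquad \Phi(n)\equiv\max_{p,\kappa}Regret(n|p,\kappa).$$

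Adjoining $n$ to $\mathcal B$ has no effect when $n\in\mathcal N$. The robust problem is to find a size $n_r^*$ that minimizes $\Phi$ over $\mathcal N$. By compactness, $\Phi$ is continuous and all these extrema are attained.

The robust problem of [1] has $d=0$, $\kappa_1=\kappa_2$, $\mathcal B=[1,\infty]$, and $\mathcal N=\mathbb Z^+\cup\{\infty\}$. A size limit $M$ corresponds to $\mathcal N=\mathcal B=\{1,\dots,M\}$. Such a limit should be imposed in practice when $d>0$, because the objective does not charge for missed cases [5].

## 3 The Deterministic Group Testing Problem

In this section we fix a scenario and drop it from the notation. We first show that dilution preserves the shape of the cost function.

**Lemma 1.** *The function $Q$ is strictly decreasing in $n$. Moreover, there exist $1\le n_0\le n_{-1}<\infty$, with $n_{-1}>1/\lambda$, such that:*

*(i) $f$ is strictly decreasing on $[1,n_0]$, has a positive derivative on $(n_0,n_{-1})$, and is strictly decreasing on $[n_{-1},\infty]$. In particular, $f>0$ on $[n_{-1},\infty)$.*

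*(ii) If $n_0\le n<m<\infty$ and $f(m)<f(n)$, then $mQ(m)<nQ(n)$.*

When $f$ is decreasing throughout, the proof specifies a common value for $n_0$ and $n_{-1}$. For $d=0$ this happens when $\lambda\ge4\kappa e^{-2}$, and the common value is $\max\{1,2/\lambda\}$. For $d=0$ and smaller $\lambda$, the numbers $\lambda n_0$ and $\lambda n_{-1}$ are the two positive roots of $t^2e^{-t}=\lambda/\kappa$, in agreement with [1].

**Theorem 1.** *Let $\underline p(\kappa)\equiv\max_{n\ge1}n^d\big(1-(\kappa n)^{-1/n}\big)$. If $p\le\underline p(\kappa)$, then $n_0$ minimizes $\mathbb E[T(n)]$ over $[1,\infty]$. Otherwise, $n=\infty$ is the only minimizer.*

For $d=0$ we obtain $\underline p(\kappa)=1-e^{-\kappa/e}$, which is the threshold of [1].

## 4 The Robust Group Testing Problem

We first determine the shape of $\Phi$ in the general model, and then solve the model of [1] explicitly.

### 4.1 The Shape of the Maximum Regret

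For $1\le m<n\le\infty$, let $G_{m,n}(p)\equiv Q(m,p)-Q(n,p)$. This is positive on $[a,b]$, and

$$f(n;p,\kappa)-f(m;p,\kappa)=\frac1n-\frac1m+\kappa\,G_{m,n}(p). \tag{2}$$

**Lemma 2.** *There exists $\hat p(m,n)\in[0,1]$ such that $G_{m,n}$ is increasing on $(0,\hat p)$ and decreasing on $(\hat p,1)$. If $p\in(0,1)$ and $p\le\hat p(m,n)$, then $n<\infty$ and $nQ(n,p)\ge mQ(m,p)$.*

For $d=0$ and finite $n$, the peak is $1-(m/n)^{1/(n-m)}$, a quantity that also appears in [9]. Next, define

$$L\equiv n_{-1}(a,\kappa_2),\qquad K\equiv\min\{n_{-1}(b,\kappa_1),L\},$$

and let

$$U(n)\equiv\max_{m\in\mathcal B\cup\{n\},\ m\le n}\ \max_{p\in[a,b]}\ \big\{f(n;p,\kappa_2)-f(m;p,\kappa_2)\big\}.$$

By Eq. (2), $U(n)$ is the largest loss, over all scenarios, from choosing a group that is too large.

**Lemma 3.** *$U$ is non-decreasing on $[1,L]$.*

The regret of an individual scenario may rise and then fall on $[1,L]$. Lemma 3 shows that the falling parts never make $U$ decrease.

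**Theorem 2.** *For every benchmark set $\mathcal B$ and every $d\in[0,1-b]$:*

*(i) $\Phi$ is quasiconvex on $[1,K]$, quasiconvex on $[K,L]$, and non-increasing on $[L,\infty]$.*

*(ii) If $f(m;b,\kappa_1)\le0$ for some finite $m\in\mathcal B$, then $\Phi$ is quasiconvex on all of $[1,L]$. In this case $m<L$, and $\Phi(m)\le\Phi(n)$ for all $n\ge L$.*

The condition in part (ii) says that some finite group is at least as efficient as an unbounded group in every scenario. It holds comfortably in typical screening applications.

We call the nearest points of $\mathcal N$ on each side of a number its *feasible neighbors*. A quasiconvex function is monotone on each side of a minimizer, so Theorem 2 gives the following result.

**Corollary 1.** *Let $\nu_1$ and $\nu_2$ minimize $\Phi$ over $[1,K]$ and $[K,L]$, respectively. Then an optimal size is found among the feasible neighbors of $\nu_1$ and $\nu_2$ and the size $\max\mathcal N$. If $f(m;b,\kappa_1)\le0$ for some finite $m\in\mathcal N$, then the feasible neighbors of a minimizer of $\Phi$ over $[1,L]$ suffice.*

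**Remark 1.** The condition in Theorem 2(ii) cannot be dropped. For $d=0$, $\kappa_1=\kappa_2=1$, $\alpha=0.1$, $\beta=0.5$, and $\mathcal B=[1,\infty]$, we have $L>10$ and $\Phi(5)>\max\{\Phi(3),\Phi(6)\}$.

### 4.2 The Optimal Robust Group Size

We now take $d=0$ and $\mathcal B=[1,\infty]$, as in [1], and we use $\lambda$ in place of $p$ as an argument. For $\lambda\le\kappa/e$, let $t=t(\lambda,\kappa)\in(0,1]$ solve $t^2e^{-t}=\lambda/\kappa$. In terms of the Lambert W function [3],

$$t=-2W_0\Big(-\tfrac12\sqrt{\lambda/\kappa}\Big),\qquad n_0(\lambda,\kappa)=\frac t\lambda=\frac{e^t}{\kappa t},\qquad g(\lambda,\kappa)\equiv-f(n_0)=\kappa(1-t)e^{-t}.$$

In this range, $n_0$ is strictly decreasing in both arguments. Set $g\equiv0$ for $\lambda>\kappa/e$. By Theorem 1, the regret equals

$$R(n;\lambda,\kappa)\equiv\frac1n-\kappa e^{-n\lambda}+g(\lambda,\kappa).$$

If $\alpha>\kappa_2/e$, then $n=\infty$ has zero regret. We therefore assume that $\alpha\le\kappa_2/e$, and let $\beta'\equiv\min\{\beta,\kappa_2/e\}$.

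For $\lambda\le\kappa_2/e$ and $t=t(\lambda,\kappa_2)$, let $u\equiv-W_{-1}(-te^{-t})$, so that $u\ge1$ and $ue^{-u}=te^{-t}$. Define

$$n_c(\lambda)\equiv\frac u\lambda,\qquad h(\lambda)\equiv R\big(n_c(\lambda);\lambda,\kappa_2\big)=g(\lambda,\kappa_2)\Big(1-\frac tu\Big).$$

The last equality holds because $nf(n)$ has the same value at $n_0$ and $n_c$. As $\lambda$ increases over $(0,\kappa_2/e]$, $t$ increases and $u$ decreases. Hence $n_c$ decreases strictly from $\infty$ to $e/\kappa_2$, and $h$ decreases strictly to zero. The size $n_c$ appears in the proof of Theorem 3 in [1], where it serves to bound the enumeration. Here it identifies the worst prevalence rate.

For finite $n\ge e/\kappa_2$, let $\ell(n)$ be the median of $\alpha$, $n_c^{-1}(n)$, and $\beta$. Define

$$A(n)\equiv\begin{cases}R(n;\alpha,\kappa_1),&\text{if }\alpha\le\kappa_1/e\text{ and }n\le n_0(\alpha,\kappa_1),\\0,&\text{otherwise,}\end{cases}$$

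$$V(n)\equiv\begin{cases}R(n;\ell(n),\kappa_2),&\text{if }n\ge n_0(\beta',\kappa_2),\\0,&\text{otherwise,}\end{cases}$$

and let $F(n)\equiv f(n;\beta,\kappa_1)$ and $\Psi\equiv\max\{A,V\}$. The term $A$ penalizes small groups, $V$ penalizes large groups, and $F$ covers the scenarios in which an unbounded group is best.

**Lemma 4.** *For all finite $n$, $\Phi(n)=\max\{A(n),V(n),F(n)\}$, and $F$ can be omitted if $\beta\le\kappa_1/e$. The functions $A$ and $V$ are continuous, $A$ is non-increasing, and $V$ is non-decreasing on $[1,L]$.*

Lemma 4 solves the inner maximization. To state the solution of the outer problem, we call the point of an interval at which $|\Psi-F|$ is smallest its *balance point*. On the intervals used below, $\Psi-F$ is strictly monotone, so the balance point is either its unique root or an endpoint.

**Theorem 3.** *Let $d=0$, $\mathcal B=[1,\infty]$, and $\alpha\le\kappa_1/e$. The equation*

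$$A\big(n_c(\lambda)\big)=h(\lambda) \tag{3}$$

*has a unique root $\beta^*\in[\alpha,\kappa_2/e]$, which does not depend on $b$. With $\lambda^*\equiv\min\{\beta,\beta^*\}$, the equation*

$$\kappa_1e^{-n\alpha}-\kappa_2e^{-n\lambda^*}=g(\alpha,\kappa_1)-g(\lambda^*,\kappa_2) \tag{4}$$

*has a unique root $\nu\in[n_0(\lambda^*,\kappa_2),\,n_0(\alpha,\kappa_1)]$. Moreover:*

*(i) If $\beta\ge\beta^*$, then $\nu=n_c(\beta^*)$.*

*(ii) If $\beta\le\kappa_1/e$, or more generally if $F(\nu)\le A(\nu)$, then $\nu$ minimizes $\Phi$ over $[1,\infty]$, and $\Phi(\nu)=A(\nu)$.*

*(iii) In all cases, $\Phi$ is minimized over $[1,K]$ at the balance point $\nu_1$ of the interval between $\min\{\nu,K\}$ and $n_0(\beta,\kappa_1)$. It is minimized over $[K,L]$ at the balance point $\nu_2$ of $[\max\{\nu,K\},L]$. One of $\nu_1$, $\nu_2$, and $\infty$ is therefore a global minimizer.*

*Part (iii) also holds when $\kappa_1/e<\alpha\le\kappa_2/e$, with $\nu\equiv n_0(\beta',\kappa_2)$.*

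Theorem 3 and Corollary 1 remove the need for enumeration. In particular, let $\mathcal N=\mathbb Z^+\cup\{\infty\}$, and suppose that some integer $m$ satisfies $f(m;\beta,\kappa_1)\le0$. Then we may take

$$n_r^*\in\{\lfloor\nu\rfloor,\lceil\nu\rceil\}.$$

For a test of known accuracy, the solution is a threshold policy in $b$.

**Corollary 2.** *In Theorem 3, let $\kappa_1=\kappa_2=\kappa$ and $\alpha\le\kappa/e$. Define*

$$\nu^*\equiv n_c(\beta^*),\qquad \beta^{**}\equiv-\frac1{\nu^*}\ln\Big(e^{-\nu^*\alpha}-\frac{g(\alpha,\kappa)}\kappa\Big).$$

*Then $\beta^*\le\kappa/e\le\beta^{**}$, and a minimizer of $\Phi$ over $[1,\infty]$ is:*

1. *the root $\nu$ of Eq. (4), which equalizes the regrets at $a$ and $b$, if $\beta\le\beta^*$;*
2. *the constant $\nu^*$, if $\beta^*\le\beta\le\beta^{**}$;*
3. *the best of $\nu_1$, $\nu_2$, and $\infty$, if $\beta>\beta^{**}$.*

At low prevalence, $f$ is close to $1/n+\kappa\lambda n-\kappa$. This is a cost of the economic order quantity type, whose robust versions are studied in [11]. For this approximate cost, the two extreme regrets are equal at the harmonic mean of the two optimal sizes. The next result bounds the error of this rule for the true cost. Let $t^\circ=0.6057\ldots$ be the unique root in $(0,1)$ of $t^2+(1-t)\ln(1-t)=0$, and define

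$$\mu^\circ\equiv(t^\circ)^2e^{-t^\circ}=0.2002\ldots,\qquad c(t)\equiv\frac{e^t\,[-\ln(1-t)-t]}{t^2}=e^t\Big(\frac12+\frac t3+\frac{t^2}4+\cdots\Big).$$

The function $c$ increases from $1/2$ to $c(t^\circ)<1.63$.

**Theorem 4.** *In Theorem 3, suppose that $\beta\le\min\{\kappa_1/e,\ \mu^\circ\kappa_2\}$. Let $t=t(\beta,\kappa_2)$, $y_1=1/n_0(\alpha,\kappa_1)$, $y_2=1/n_0(\beta,\kappa_2)$, and $H=2/(y_1+y_2)$. Then:*

*(i) $\nu\le H+c(t)/\kappa_2$, and the gap in this inequality tends to zero as $a\to0$.*

*(ii) If $\alpha/\kappa_1\le\beta/\kappa_2$, which always holds for known accuracy, then $\nu\ge H$ and*

$$(1-t)\,\frac{(y_2-y_1)^2}{2(y_1+y_2)}\ \le\ \Phi(\nu)\ \le\ \frac{(y_2-y_1)^2}{2(y_1+y_2)}.$$

The bound $\nu\ge H$ is attained when there is no uncertainty. As an example, for a known $\kappa\ge0.8$ and $b\le4\%$, we have $t<0.26$ and $c(t)<0.79$, so that $H\le\nu<H+1$ for every $a$.

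When no lower bound on the prevalence rate is available, the solution has a closed form.

**Corollary 3.** *Let $d=0$, and consider the supremum of the regret over $p\in(0,b]$ and $\kappa\in[\kappa_1,\kappa_2]$.*

*(i) Let $\mathcal B=[1,\infty]$, $\lambda=\min\{\beta,\mu^\circ\kappa_2\}$, and $t=t(\lambda,\kappa_2)$. Then $[t-\ln(1-t)]/\lambda$ is an optimal real-valued size. It equals $7.674\ldots/\kappa_2$ whenever $\beta\ge\mu^\circ\kappa_2$.*

*(ii) Let $Se=Sp=1$ and $\mathcal N=\mathcal B=\{2,3,\dots\}\cup\{\infty\}$. If $b\ge0.113$, then size $8$ is optimal. If $b\le0.113$, then the floor or the ceiling of*

$$\frac{\ln\big(1-E^*(b)\big)}{\ln(1-b)}$$

*is optimal, where $E^*(b)$ is the minimum of $\mathbb E[T(m)]$ over $m\in\mathcal B$ at $p=b$.*

**Remark 2.** Part (ii) is the problem of [9], because for a perfect test $n=\infty$ has the same cost as individual testing. The value $E^*(b)$ is explicit by [10]. For $b=0.0001$, $0.01$, $0.05$, and $0.10$, the formula gives approximately $201.5$, $21.7$, $10.8$, and $8.6$. The grid search in [9] reports $201$, $21$, $11$, and $8$.

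### Model extensions to false positives and uncertain dilution

For $d=0$, the per subject expected number of false positives is $Se(1-Sp)(1-p)-(1-Sp)\kappa(1-p)^n$ [1]. Suppose that tests and false positives receive weights $w_T>0$ and $w_{FP}\ge0$. Up to a term that does not involve $n$, the weighted cost is $w_Tf(n;p,\kappa')$, where

$$\kappa'=\kappa\big[1+(1-Sp)\,w_{FP}/w_T\big].$$

As $(Se,Sp)$ ranges over a rectangle, $\kappa'$ ranges over an interval. Theorems 2–4 therefore apply to the weighted problem whenever this interval lies below $e$.

We also have two partial results for an unknown dilution exponent.

**Proposition 1.** *Let the scenario include $d\in[d_1,d_2]\subseteq[0,1-b]$, and let $\mathcal B$ be any benchmark set.*

*(i) If $f(m)\le0$ in scenario $(b,\kappa_1,d_1)$ for some finite $m\in\mathcal B$, then the maximum regret is quasiconvex on $[1,1/\alpha]$.*

*(ii) If $\mathcal B\subseteq[1,M]$ with $M\le1/b-1/(1-d_2)$, then the maximum regret of each $n\in\mathcal N$ is attained at $(a,\kappa_1,d_2)$ or at $(b,\kappa_2,d_1)$.*

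## 5 Case Study

We revisit the West Nile virus study of [1], in which $a=0.008\%$, $b=1.10\%$, and $d=0$. Every row of Table 1 satisfies the conditions of Theorem 4, as well as $f(20;\beta,\kappa_1)<0$. Hence $\lambda^*=\beta$, and only the two integers next to $\nu$ need to be compared.

**Table 1:** Robust group sizes for West Nile virus screening (rounded values)

| $Se=Sp$, or range of each | $n_0(\alpha,\kappa_1)$ | $n_0(\beta,\kappa_2)$ | $H$ | $\nu$ | $H+c(t)/\kappa_2$ | $n_r^*$ | $\Phi(n_r^*)$ |
|---|---|---|---|---|---|---|---|
| 0.55 | 358.7 | 36.87 | 66.9 | 73.4 | 77.4 | 73 | 0.0087 |
| 0.75 | 159.1 | 14.58 | 26.7 | 27.6 | 28.0 | 27 | 0.0255 |
| 0.95 | 118.4 | 10.63 | 19.5 | 20.0 | 20.2 | 20 | 0.0347 |
| 1.00 | 112.3 | 10.05 | 18.5 | 18.9 | 19.1 | 19 | 0.0375 |
| $[0.75,1.00]$ | 159.1 | 10.05 | 18.9 | 19.4 | 19.5 | 19 | 0.0408 |

The first four rows agree with Table 1 of [1]. For $Se=Sp=0.95$, the enumeration set of [1] runs from $11$ to $\lceil L\rceil\approx184{,}000$, whereas Eq. (4) leaves only the sizes $19$ and $20$.

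The last row lies outside the model of [1]. Its optimal size is the same as that of the most accurate test in the range. Theorem 4 explains this: a harmonic mean is governed by its smaller term, which here belongs to the highest prevalence rate and the most accurate test.

## 6 Conclusions

Without dilution, and with a real-valued benchmark, the mini-max regret Dorfman group size is determined by a fixed number of scalar equations, even when the prevalence rate, sensitivity, and specificity are all uncertain. The structure behind this solution persists for arbitrary closed sets of group sizes, and under power-law dilution with a known exponent $d\le1-b$.

Several questions remain open. Under dilution, our objective controls false negatives only through a size limit, and an explicit cost for missed cases may change the shape of the regret. We have also not determined that shape over all group sizes when the dilution exponent is uncertain, or for dilution models in which the concentrations of several positive specimens add up.

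## A Mathematical Proofs

**Proof of Lemma 1.** Let $z=\ln n$, and write $Q=e^{-\Lambda}$, where

$$\Lambda=-n\ln(1-pn^{-d})=\sum_{j\ge1}\frac{p^j}{j}\,e^{\gamma_jz},\qquad \gamma_j\equiv1-jd\le1.$$

In this proof, primes denote derivatives in $z$. The series can be differentiated term by term for $z\ge0$. Since $\gamma_1>0$, $\gamma_j\le1$, and $\gamma_j^3\le\gamma_j^2$, we have

$$\Lambda''>0,\qquad \Lambda'\le\Lambda,\qquad \Lambda'''\le\Lambda''.$$

At $z=0$, $\Lambda'=-\ln(1-p)-dp/(1-p)>0$, because $d\le1-p$. Thus $\Lambda'$ is positive and increasing, and $Q$ is strictly decreasing.

Let $J\equiv nQ\Lambda'>0$, so that $n^2\,\partial f/\partial n=\kappa J-1$. Then

$$(\ln J)'=1+\frac{\Lambda''}{\Lambda'}-\Lambda',\qquad (\ln J)''=\frac{\Lambda'''}{\Lambda'}-\Big(\frac{\Lambda''}{\Lambda'}\Big)^2-\Lambda''.$$

Wherever $(\ln J)'\le0$, the first identity gives $\Lambda'>1$, and the second then gives $(\ln J)''<0$. Hence, once $(\ln J)'$ is non-positive, it is negative from then on. Such a point exists, because $\Lambda\ge pn^{1-d}$ implies $J\le n\Lambda e^{-\Lambda}\to0$. Let $\hat n\ge1$ be the first such point. Then $J$ is strictly increasing on $[1,\hat n]$ and strictly decreasing afterwards. At $\hat n$, we have $1<\Lambda'\le\Lambda\le\hat n\lambda$.

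If the set $\{n\ge1:\kappa J>1\}$ is nonempty, it is a bounded interval containing $\hat n$, and we let $n_0<n_{-1}$ be its endpoints. Otherwise, we let $n_0=n_{-1}=\hat n$. Since $f(\infty)=0$, this proves (i), and also $n_{-1}>1/\lambda$.

In (ii), the hypotheses force $m>n_{-1}$. If $n\ge\hat n$, then $J(m)<J(n)$ by monotonicity. If $n<\hat n$, then $\kappa J(n)\ge1>\kappa J(m)$. In both cases $J(m)<J(n)$. Since $\Lambda'$ is positive and increasing, $mQ(m)<nQ(n)$. $\square$

**Proof of Theorem 1.** By Eq. (1), a finite $n$ satisfies $f(n)\le0$ if and only if $p\le n^d(1-(\kappa n)^{-1/n})$. The right-hand side is positive for large $n$ and tends to zero, so its maximum is attained.

If $p>\underline p(\kappa)$, then $f(n)>0=f(\infty)$ for all finite $n$. Otherwise, some finite $n$ has $f(n)\le0$. By Lemma 1(i), this $n$ lies in $[1,n_{-1})$, where $n_0$ is the minimizer, while $f\ge0$ on $[n_{-1},\infty]$. $\square$

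**Proof of Lemma 2.** If $n=\infty$, then $G_{m,n}=Q(m,\cdot)$ is decreasing, and we take $\hat p=0$. For finite $n$, let

$$w(n,p)\equiv-\frac{\partial Q}{\partial p}=\frac{nQ(n,p)}{n^d-p}>0,\qquad\text{so that}\qquad \frac{\partial\ln w}{\partial p}=-\frac{n-1}{n^d-p}.$$

The derivative of $(n-1)/(n^d-p)$ in $n$ has the sign of $(1-d)n^d+dn^{d-1}-p$. By the weighted arithmetic-geometric mean inequality, this is at least $1-p>0$. Hence $w(n,p)/w(m,p)$ is strictly decreasing in $p$.

It follows that $\partial G_{m,n}/\partial p=w(n,p)-w(m,p)$ changes sign at most once, from positive to negative, which defines $\hat p$. For $p\le\hat p$, we have $w(n,p)\ge w(m,p)$. Multiplying by $n^d-p\ge m^d-p>0$ gives $nQ(n,p)\ge mQ(m,p)$. $\square$

**Proof of Lemma 3.** Throughout this proof, $\kappa=\kappa_2$. Fix $m<L$, and consider the continuous function

$$\varphi_m(n)\equiv\max_{p\in[a,b]}\{f(n;p)-f(m;p)\},\qquad n\in[m,L].$$

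Suppose that $n<L$ and $\varphi_m(n)>0$. By Lemma 2, the maximum is attained at the median $p$ of $a$, $\hat p(m,n)$, and $b$. We claim that $n<n_{-1}(p,\kappa_2)$.

*Case I: $p=a$.* The claim is the inequality $n<L$.

*Case II: $p>a$.* Then $p\le\hat p(m,n)$, and Lemma 2 gives

$$nf(n;p)=1-\kappa_2\,nQ(n,p)\le1-\kappa_2\,mQ(m,p)=mf(m;p)<mf(n;p).$$

Since $n>m$, we obtain $f(n;p)<0$, and the claim follows from Lemma 1(i).

In addition, $f(n;p)>f(m;p)$ forces $n>n_0(p,\kappa_2)$. Thus $f(\cdot\,;p)$ has a positive derivative at $n$, and $\varphi_m(n')>\varphi_m(n)$ for all $n'$ slightly larger than $n$.

Now take any $n''\in(n,L]$. The maximum of $\varphi_m$ over $[n,n'']$ is positive, so by the preceding argument it can be attained only at $n''$. Hence $\max\{\varphi_m,0\}$, extended by zero to $n<m$, is non-decreasing on $[1,L]$. On this interval, $U$ is the supremum of zero and these functions over $m\in\mathcal B$ with $m<L$. $\square$

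**Proof of Theorem 2.** The regret of a scenario has the form $\max\{0,f-\text{constant}\}$, so it is weakly monotone on each interval in Lemma 1(i). Let $R_b\equiv Regret(\cdot|b,\kappa_1)$. Let $D(n)\equiv Regret(n|a,\kappa_1)$ for $n<n_0(a,\kappa_1)$, and $D(n)\equiv0$ otherwise, so that $D$ is non-increasing. We first show that

$$\Phi=\max\{D,R_b,U\}. \tag{5}$$

Each term on the right is at most $\Phi$. Conversely, consider a positive difference $f(n;p,\kappa)-f(m;p,\kappa)$ with $m\in\mathcal B$. If $m<n$, it is at most $U(n)$ by Eq. (2). If $m>n$, it equals $1/n-1/m-\kappa G_{n,m}(p)$. By Lemma 2, this expression is largest at $\kappa=\kappa_1$ and $p\in\{a,b\}$, so we may assume that the scenario is of this form.

- If $p=b$, the difference is at most $R_b(n)$.
- If $p=a$ and $n<n_0(a,\kappa_1)$, it is at most $D(n)$.
- If $p=a$ and $n\ge n_0(a,\kappa_1)$, then either $m=\infty$, or $mQ(m,a)<nQ(n,a)$ by Lemma 1(ii). Lemma 2 gives $a>\hat p(n,m)$. Hence $G_{n,m}(b)\le G_{n,m}(a)$, and the difference is at most $R_b(n)$.

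This proves Eq. (5).

*(i)* On $[1,L]$, the functions $D$ and $U$ are monotone. The function $R_b$ is quasiconvex on $[1,K]$ and non-increasing on $[K,L]$. A maximum of quasiconvex functions is quasiconvex, which gives the first two claims.

For $L\le m<n<\infty$, Lemma 1(ii) in scenario $(a,\kappa_2)$ gives $nQ(n,a)<mQ(m,a)$, so that $a>\hat p(m,n)$. The difference in Eq. (2) is therefore largest in scenario $(a,\kappa_2)$, where it is negative. Thus the cost of every scenario is decreasing on $[L,\infty]$, and $\Phi$ is non-increasing there.

*(ii)* The minimum of $f(\cdot\,;b,\kappa_1)$ over $\mathcal B$ is attained at a finite $m_b$ with a non-positive value, so $m_b<n_{-1}(b,\kappa_1)$. On $[1,m_b]$, the function $R_b$ is quasiconvex and nonnegative, and it vanishes at $m_b$. It is therefore non-increasing there. For $n\ge m_b$, Eq. (2) gives $R_b(n)\le U(n)$. By Eq. (5) and Lemma 3, $\Phi$ is then the maximum of a non-increasing and a non-decreasing function on $[1,L]$.

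Finally, for all $n\ge L$ and every scenario,

$$f(m;p,\kappa)\le f(m;b,\kappa_1)\le0\le f(n;a,\kappa_2)\le f(n;p,\kappa).$$

Hence $\Phi(m)\le\Phi(n)$. Since $f(m;a,\kappa_2)\le0$, Lemma 1(i) gives $m<L$. $\square$

**Proof of Lemma 4.** The properties of $A$ follow from Lemma 1(i) and $R(n_0)=0$. We next show that $V$ is the function $U$ for the interval $[\alpha,\beta']$.

That function is the maximum of $R(n;\lambda,\kappa_2)$ over those $\lambda\in[\alpha,\beta']$ with $n_0(\lambda,\kappa_2)\le n$, and is zero if there are none. When $n\ge n_0(\beta',\kappa_2)$, these values of $\lambda$ form an interval $[\lambda_1,\beta']$. Differentiation gives

$$\frac{\partial R}{\partial\lambda}=\kappa_2\big(ne^{-n\lambda}-n_0e^{-n_0\lambda}\big).$$

For $n\ge n_0$, this is nonnegative exactly when $n\le n_c(\lambda)$, that is, when $\lambda\le\lambda_c\equiv n_c^{-1}(n)$. The maximum is thus attained at the point of $[\lambda_1,\beta']$ nearest to $\lambda_c$. Since $n_0(\lambda_c,\kappa_2)\le n$, either $\lambda_1\le\lambda_c$ or $\lambda_1=\alpha$. As also $\lambda_c\le\kappa_2/e$, this nearest point is $\ell(n)$. Hence $V$ is continuous, and by Lemma 3 it is non-decreasing on $[1,L]$.

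Each of $A$, $V$, and $F$ is at most $\Phi$. For the converse, fix a scenario $(\lambda,\kappa)$.

*Case I: $\lambda>\kappa/e$.* Then $R(n;\lambda,\kappa)=f(n;\lambda,\kappa)\le F(n)$.

*Case II: $\lambda\le\kappa/e$ and $n\ge n_0(\lambda,\kappa)$.* Then $\lambda\le\beta'$, and Eq. (2) gives $R(n;\lambda,\kappa)\le V(n)$.

*Case III: $\lambda\le\kappa/e$ and $n<m\equiv n_0(\lambda,\kappa)$.* For $x\le m$, we have $x\lambda\le1$, and so $\lambda e^{-x\lambda}\ge\alpha e^{-x\alpha}$. Therefore

$$R(n;\lambda,\kappa)=\int_n^m\big(x^{-2}-\kappa\lambda e^{-x\lambda}\big)\,dx\le f(n;\alpha,\kappa_1)-f(m;\alpha,\kappa_1)\le R(n;\alpha,\kappa_1).$$

If $\alpha\le\kappa_1/e$, the last term is $A(n)$, because $m\le n_0(\alpha,\kappa_1)$. Otherwise it is at most $F(n)$, by Case I.

When $\beta\le\kappa_1/e$, none of the applicable bounds involves $F$. $\square$

**Proof of Remark 1.** We have $L>1/\alpha=10$. Since $1.6e^{-0.4}>1$, the cost at $\lambda=\alpha$ is increasing at $n=4$, so $n_0(\alpha,1)<4$. Hence $A(n)\le1/3-1/4<0.084$ for $n\ge3$. Using $n_0\ge e$ and $\lambda e^{-x\lambda}\le1/(ex)$, we obtain, for $3\le n\le6$,

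$$V(n)\le\int_e^6\Big(\frac1{ex}-\frac1{x^2}\Big)dx=\frac{\ln6-2}{e}+\frac16<0.091.$$

By Lemma 4, $\Phi$ equals $F$ at $3$, $5$, and $6$, where its values are $0.1102$, $0.1179$, and $0.1169$ to four decimals. $\square$

**Proof of Theorem 3.** Let $n_A\equiv n_0(\alpha,\kappa_1)$, and note that $e/\kappa_2\le n_A\le1/\alpha<L$.

*Step 1: The two roots.* The function $A(n_c(\lambda))-h(\lambda)$ is continuous and strictly increasing. It is non-positive at $\alpha$, because $n_c(\alpha)\ge1/\alpha\ge n_A$. It is nonnegative at $\kappa_2/e$, where $h=0$. This gives $\beta^*$.

Eq. (4) states that $\delta(n)\equiv R(n;\lambda^*,\kappa_2)-R(n;\alpha,\kappa_1)$ vanishes. If $(\lambda^*,\kappa_2)=(\alpha,\kappa_1)$, the interval in the theorem is a single point, and this point is a root. Otherwise the interval has positive length, and $\delta$ is negative at its left end and positive at its right end. The derivative

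$$\kappa_2\lambda^*e^{-n\lambda^*}-\kappa_1\alpha e^{-n\alpha}$$

has at most one zero, and can change sign only from positive to negative. Hence $\delta$ has exactly one root $\nu$ in the interval, and is negative before it and positive after it.

*Step 2: We show that $\nu\le n_c(\lambda^*)$ and $\ell(\nu)=\lambda^*$.* First, let $\beta\ge\beta^*$. If $n_c(\beta^*)>n_A$, then Eq. (3) gives $h(\beta^*)=0$, so that $n_c(\beta^*)=e/\kappa_2\le n_A$, a contradiction. Thus $n_c(\beta^*)$ lies in the interval of Step 1, and Eq. (3) says that it is a root of $\delta$. This proves (i), and gives $\ell(\nu)=\beta^*$.

Next, let $\beta<\beta^*$. Then $A(n_c(\beta))<h(\beta)$, so either $n_c(\beta)\ge n_A$ or $\delta(n_c(\beta))>0$. In both cases $\nu\le n_c(\beta)$, and hence $\ell(\nu)=\beta$.

It follows that $V(\nu)=R(\nu;\lambda^*,\kappa_2)=A(\nu)$. By Lemma 4, $\Psi=A$ on $[1,\nu]$ and $\Psi=V$ on $[\nu,L]$. In particular, $\Psi$ is non-increasing on $[1,\nu]$ and non-decreasing on $[\nu,L]$.

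*Step 3: Part (ii).* On $[1,L]$, we have $\Phi\ge\Psi\ge A(\nu)$. Since $n_0(\lambda^*,\kappa_2)\le\nu\le n_c(\lambda^*)$, in scenario $(\lambda^*,\kappa_2)$ we have $\nu f(\nu)\le n_0f(n_0)\le0$. For $n\ge L$, Theorem 2(i) then gives

$$\Phi(n)\ge\Phi(\infty)\ge g(\lambda^*,\kappa_2)\ge R(\nu;\lambda^*,\kappa_2)=A(\nu).$$

Thus $\Phi\ge A(\nu)$ everywhere, with equality at $\nu$ if $F(\nu)\le A(\nu)$. By Lemma 4, this condition holds when $\beta\le\kappa_1/e$.

*Step 4: Part (iii).* If $\kappa_1/e<\alpha\le\kappa_2/e$, then $\Psi=V$ vanishes on $[1,\nu]$, and $\nu\le1/\beta'<L$. The monotonicity of $\Psi$ on each side of $\nu$ therefore holds in this case too.

For $d=0$, we have $n_{-1}=\max\{1,\tau/\lambda\}$, where $\tau\ge2$ solves $\tau^2e^{-\tau}=\lambda/\kappa$, and $\tau=2$ if there is no solution. Since $\tau$ is non-increasing in $\lambda/\kappa$, we get $K=n_{-1}(\beta,\kappa_1)$. Let $n_F\equiv n_0(\beta,\kappa_1)\le K$.

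On $[1,K]$, the function $\Psi$ is non-increasing up to $\min\{\nu,K\}$ and non-decreasing afterwards. The function $F$ is strictly decreasing up to $n_F$ and strictly increasing afterwards. Hence $\Phi=\max\{\Psi,F\}$ has a minimizer between these two points. There, $\Psi$ and $F$ move in opposite directions, so their maximum is smallest at the balance point.

On $[K,L]$, the function $F$ is strictly decreasing. Both functions are non-increasing up to $\max\{\nu,K\}$, and they move in opposite directions afterwards, so the same argument gives $\nu_2$. Theorem 2(i) covers $[L,\infty]$. $\square$

**Proof of Corollary 2.** For $n\le n_A$, we have $g(\alpha,\kappa)<\kappa e^{-n_A\alpha}\le\kappa e^{-n\alpha}$, so $\beta^{**}$ is well defined. If $\beta\le\beta^*$, then $\beta\le\kappa/e$, and Theorem 3(ii) applies. If $\beta\ge\beta^*$, then $\nu=\nu^*$, and the inequality $F(\nu^*)\le A(\nu^*)$ rearranges to $\beta\le\beta^{**}$. This inequality holds at $\beta=\kappa/e$, so $\beta^{**}\ge\kappa/e$. The last case is Theorem 3(iii). $\square$

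**Proof of Theorem 4.** *Step 1: Preliminary bounds.* For $\lambda<\kappa_2/e$, with the corresponding $t$ and $u$,

$$n_c(\lambda)\,h(\lambda)=\frac{(1-t)(u-t)}{t^2}. \tag{6}$$

The right-hand side decreases strictly in $t$, from $\infty$ to $0$. It equals one exactly when $u=t/(1-t)$. By $ue^{-u}=te^{-t}$, this is equivalent to $t^2+(1-t)\ln(1-t)=0$. Hence $t^\circ$ is well defined, and $h(\lambda)\ge1/n_c(\lambda)$ for $\lambda\le\mu^\circ\kappa_2$, with equality at $\mu^\circ\kappa_2$.

For $n\le n_A$, we have $g(\alpha,\kappa_1)<\kappa_1e^{-n\alpha}$, so $A(n)<1/n$ for all finite $n$. Therefore $A(n_c(\beta))<h(\beta)$, and $\lambda^*=\beta$.

From now on, $t=t(\beta,\kappa_2)$. The inequality $R(n;\beta,\kappa_2)\le1/n$ is equivalent to

$$n\le\nu^\circ\equiv\frac{t-\ln(1-t)}{\beta}, \tag{7}$$

with equality in one exactly when there is equality in the other. Thus $\nu\le\nu^\circ$. Also, $\beta\nu^\circ\le t^\circ/(1-t^\circ)<3$.

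*Step 2: A representation of the regret.* For a scenario with $\lambda\le\kappa/e$, let $y_0=1/n_0$, and define

$$Z(y)\equiv yR(1/y;\lambda,\kappa)=y^2-\kappa ye^{-\lambda/y}+gy.$$

Then $Z(y_0)=Z'(y_0)=0$ and $Z''=2-q$, where $q(y)\equiv\kappa\lambda^2y^{-3}e^{-\lambda/y}$. Taylor's formula gives

$$Z(y)=(y-y_0)^2\,\omega(y),\qquad \omega(y)\equiv1-\int_0^1(1-\theta)\,q\big(y_0+\theta(y-y_0)\big)\,d\theta.$$

The function $q$ is positive and decreasing on $[\lambda/3,\infty)$, an interval that contains $y_0$. Moreover, $q(y_0)=t(\lambda,\kappa)$. Hence $0\le\omega\le1$, $\omega$ is increasing on $[\lambda/3,\infty)$, and $\omega(y_0)=1-t(\lambda,\kappa)/2$.

Let $\omega_1$ and $\omega_2$ correspond to $(\alpha,\kappa_1)$ and $(\beta,\kappa_2)$, and put $y=1/\nu$ and $y^\circ=1/\nu^\circ$. Then $y_1\le y\le y_2$ and $\beta/3<y^\circ\le y$. Eq. (4) and the equality case of Eq. (7) become

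$$(y-y_1)\sqrt{\omega_1(y)}=(y_2-y)\sqrt{\omega_2(y)},\qquad y^\circ=(y_2-y^\circ)\sqrt{\omega_2(y^\circ)}. \tag{8}$$

*Step 3: Part (i).* The function $\eta(x)\equiv(y_2-x)\big(1-\sqrt{\omega_2(x)}\big)$ is nonnegative and non-increasing on $[y^\circ,y_2]$. By Eq. (8) and $\omega_1\le1$, we have $y_1+y_2\le2y+\eta(y)$ and $y_2=2y^\circ+\eta(y^\circ)$. For $s\ge0$, the expression $1/x-2/(2x+s)$ is non-increasing in $x$ and increasing in $s$. Therefore

$$\nu-H\le\frac1y-\frac2{2y+\eta(y)}\le\frac1{y^\circ}-\frac2{2y^\circ+\eta(y^\circ)}=\nu^\circ-\frac2{y_2}=\frac{-\ln(1-t)-t}{\beta}=\frac{c(t)}{\kappa_2}.$$

As $a\to0$, we have $H\to2/y_2$ and $g(\alpha,\kappa_1)\to\kappa_1$, while $\nu\le\nu^\circ$ stays bounded. Eq. (4) then gives $\nu\to\nu^\circ$, so the gap tends to zero.

*Step 4: Part (ii).* The hypothesis gives $t(\alpha,\kappa_1)\le t$, so that

$$\omega_1(y)\ge\omega_1(y_1)\ge\omega_2(y_2)\ge\omega_2(y).$$

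By Eq. (8), $y-y_1\le y_2-y$, which is $\nu\ge H$.

Let $\rho\equiv H(y_2-y_1)^2/4$, which is the upper bound in the theorem. Since $\omega_1\le1$, we have $\Phi(\nu)=A(\nu)\le A(H)\le\rho$. On the other hand,

$$\Phi(\nu)=\nu\,(y_2-y)^2\,\omega_2(y)\ge\rho\,\omega_2(y^\circ)=\rho\Big(\frac{t}{\ln(1-t)}\Big)^2\ge(1-t)\rho.$$

The last step uses $-\ln(1-t)\le t/\sqrt{1-t}$. $\square$

**Proof of Corollary 3.** In both parts, $\mathcal B$ contains arbitrarily large finite sizes. The supremum of $f(n)-f(m)$ over scenarios and $m>n$ is therefore $1/n$. Hence, for finite $n$, the objective is $\Phi_0(n)=\max\{1/n,U_0(n)\}$, where $U_0$ is the increasing limit of $U$ as $a\to0$.

Since $L>1/\alpha\to\infty$, Lemma 3 shows that $U_0$ is non-decreasing on $[1,\infty)$. Also, $U_0\le\kappa_2=\Phi_0(\infty)$. It is thus enough to find $\bar n$ with $U_0(\bar n)=1/\bar n$, because $\Phi_0$ is then non-increasing on $[1,\bar n]$ and non-decreasing on $[\bar n,\infty]$.

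*(i)* Scenarios with $-\ln(1-p)>\kappa_2/e$ have regret below $1/n$. We may therefore replace $U_0$ by the limit $V_0$ of $V$, which is also non-decreasing and has $\ell(n)=\min\{n_c^{-1}(n),\beta\}$. Let $\bar n=[t-\ln(1-t)]/\lambda$. Eqs. (6) and (7), applied at $\lambda$, give

$$n_0(\lambda,\kappa_2)<\bar n\le n_c(\lambda),$$

with equality on the right when $\lambda=\mu^\circ\kappa_2$. Hence $\ell(\bar n)=\lambda$, and $V_0(\bar n)=R(\bar n;\lambda,\kappa_2)=1/\bar n$.

*(ii)* Suppose that $b\le0.113$, and let $\bar n$ be the stated ratio. Then

$$(1-b)^{\bar n}=\max_{m\in\mathcal B}\Big\{(1-b)^m-\frac1m\Big\}\ge0.887^4-\frac14>\frac1e.$$

Thus $\bar n\beta<1$, and the maximizing $m$ is smaller than $\bar n$. For every $m<\bar n$, the difference $e^{-m\lambda}-e^{-\bar n\lambda}$ is increasing for $\lambda\le1/\bar n$. Hence $U_0(\bar n)$ is attained at $p=b$, where it equals $1/\bar n$.

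Now suppose that $b\ge0.113$. Maximizing Eq. (2) over all $p$ gives

$$U_0(8)\le\max_{m\in\{2,\dots,7\}}\Big\{\frac18-\frac1m+\Big(1-\frac m8\Big)\Big(\frac m8\Big)^{m/(8-m)}\Big\}<0.139,$$

with the maximum at $m=3$. Hence $\Phi_0(8)<0.139$. For $n\le7$, we have $\Phi_0(n)\ge1/7>0.139$. For $n\ge9$, taking $p=0.113$ and $m=4$ gives

$$\Phi_0(n)\ge U_0(9)\ge\frac19-\frac14+0.887^4-0.887^9>0.140.\qquad\square$$

**Proof of Proposition 1.** *(i)* Since $Q$ is non-decreasing in $d$, the condition of Theorem 2(ii) holds for every $d\in[d_1,d_2]$. For each such $d$, Lemma 1 gives $L>1/\alpha$. On $[1,1/\alpha]$, the maximum regret is therefore a maximum of quasiconvex functions.

*(ii)* Let $x=pn^{-d}\le b$. Then $\partial f/\partial n=-n^{-2}+\kappa j$, where

$$j\equiv(1-x)^n\Big(-\ln(1-x)-\frac{d\,x}{1-x}\Big)>0.$$

For fixed $n$ and $x$, $j$ is decreasing in $d$. Using $(1-x)\ln(1-x)\ge-x$, we obtain, for $n\le M$,

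$$\frac{\partial j}{\partial x}=(1-x)^{n-2}\big[(1-x)\big(1+n\ln(1-x)\big)-d(1-nx)\big]\ge(1-x)^{n-2}\big[(1-d)(1-nx)-x\big]\ge0.$$

The last inequality holds because $x\,\big(n+1/(1-d)\big)\le1$. Since $x$ is increasing in $p$ and non-increasing in $d$, the derivative $\partial f/\partial n$ is smallest at $(a,\kappa_1,d_2)$ and largest at $(b,\kappa_2,d_1)$, for every $n\in[1,M]$. By integration, $f(n)-f(m)$ is largest in the first scenario when $m>n$, and in the second when $m<n$. $\square$
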